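# LIMITS OF PF-EIS & PF-MT: THE EFFECTIVE BASIS DIMENSION NEEDED FOR UNIMODALITY WHEN SENSORS FAIL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a Gaussian field observed at $M$ nodes by sensors that sometimes fail and report uniform noise. The particle filters PF-EIS and PF-MT sample $K$ linear functionals of the state (the "effective basis") and assume that the remaining conditional posterior is unimodal. We bound the probability of this for every basis chosen without using the current observation. For a wide enough failure range, we then find how small $K$ can be in two models.

The first has a truncated quadratic log-likelihood and a field with delocalized eigenvectors and eigenvalues $Mp^{-\beta}$, $\beta>2$. When the sampled functionals equal their true values, the least $K$ has order $M^{1/(\beta-1)}$. The second has a Gaussian-plus-uniform likelihood with large log peak-to-floor ratio $\Lambda$, and a white field of bounded variance $\Delta$. Here the largest $M-K$ has order $M\min\{1,1/(\Delta\Lambda)\}$, and a random basis attains this order. With one sensor per node and $\Delta=\lambda/\Lambda$, the least $K/M$ tends to $(1-2/\lambda)_+$ as $M$ and then $\Lambda$ grow.

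**Index Terms:** particle filter, mode tracking, unimodality, lower bounds, sensor networks.

## 1. INTRODUCTION

A particle filter (PF) updates a sample of hidden states using a state transition pdf (STP) and an observation likelihood (OL). If their product has one mode, a Gaussian centered there is a natural importance density [3]. For multimodal OLs, Vaswani [1] first samples a $K$-dimensional part of the state from the STP. The posterior of the rest, $p^{**}$, is then approximated by a Gaussian (PF-EIS) or by its mode (PF-MT). Both methods rest on Assumption 1 of [1], that $p^{**}$ is unimodal, and $K$ is meant to be as small as this permits.

Sufficient conditions for Assumption 1 appear in [1, 2]. Their convenient form bounds the largest residual variance. Since a small $K$ is the source of the computational savings, we ask how far a better test, or a better basis, could reduce it. We know of no earlier lower bound on $K$ that covers arbitrary bases.

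We work with the sensor network of [1, Example 1]. Theorem 1 bounds the probability that $p^{**}$ is unimodal with its mode inside the sensors' range. It applies to every Gaussian STP, particle and basis. In two settings we remove the range clause and prove a converse of the same order. (i) For a gated (truncated quadratic) OL, of the kind used in [4, 5], and a smooth field, the *sum* of the residual variances decides unimodality (Theorems 2 and 3). (ii) For the mixture OL of [1] and a white field, $K$ must be proportional to $M$ once the variance exceeds a constant multiple of $1/\Lambda$ (Theorem 4).

The function $-\log p^{**}$ is a penalized robust regression objective whose design matrix is the residual basis. For smooth losses and random designs in dimension $d$, [6] proves uniqueness of the local minimum from order $d\log d$ samples, and [7] studies when the landscape becomes trivial, including for Tukey's loss. Spurious minima of nonsmooth empirical risks are constructed in [8]. The mean number of critical points of elastic systems in smooth Gaussian disorder is computed in [9, 10]. Our question requires a bound for *every* design, and it concerns the probability of a single mode, which a large mean count does not control.

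Note that the basis may not depend on the current observation. Note also that our results concern Assumption 1 itself, not tracking error.

**Organization:** Sec. 2 gives the model and the general bound. The gated OL is treated in Sec. 3 and the mixture OL in Sec. 4. Examples and open issues follow in Sec. 5.

## 2. LOWER BOUND: UNIMODALITY IN AN ARBITRARY BASIS

### 2.1. The Sensor Network Model

Fix one time step. The state $X\in\mathbb R^M$ has STP $\mathcal N(m,\Sigma)$, where $\Sigma$ has eigenvalues $\Delta_1\ge\dots\ge\Delta_M>0$. Each node $p$ has $J$ sensors. Independently, each sensor fails with probability $\alpha\in(0,1)$ and reports a $\mathrm{Unif}(-a,a)$ value. Otherwise it reports $X_p$ plus $\mathcal N(0,1)$ noise. Sensor $i$ reports $Y_i$. A node quantity with subscript $i$ refers to the node of sensor $i$.

An *effective basis* is any $K\times M$ matrix $A$ of rank $K$. It may be random if it is independent of the other variables of this step. A particle fixes the value of $Ax$. The conditional STP is then $\mathcal N(w,\Sigma_r)$, where

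$$\Sigma_r=\Sigma-\Sigma A^T(A\Sigma A^T)^{-1}A\Sigma=BB^T.$$

Here $B$ has $d\triangleq M-K$ columns and rows $b_p^T$. Writing $x=w+Bv$, we have $-\log p^{**}=L+\text{const}$, with

$$L(v)=\tfrac12|v|^2+\sum_i\rho(r_i(v)),\qquad r_i(v)\triangleq Y_i-w_i-b_i\cdot v. \tag{1}$$

We call $p^{**}$ *unimodal* if $L$ has exactly one local minimizer. We use two losses:

$$\text{gated:}\quad \rho(u)=\tfrac12\min\{u^2,\mu^2\},$$

$$\text{mixture:}\quad \rho(u)=-\log\big(e^{-u^2/2}+e^{-\Lambda}\big),\qquad \Lambda=\frac{\mu^2}{2}\triangleq\log\frac{2a(1-\alpha)}{\alpha\sqrt{2\pi}}.$$

The second is the OL of [1, eq. (9)], with the floor $\alpha/2a$ applied to every reading. Throughout, $\mu\ge1$ and $a>3\mu$.

Both losses are even, bounded, nondecreasing in $|u|$ and $\mu$-Lipschitz, and $\rho(u)-u^2/2$ is concave. For the mixture this follows from

$$\rho'=uq,\qquad \rho''=q-u^2q(1-q),\qquad q\triangleq(1+e^{u^2/2-\Lambda})^{-1}, \tag{2}$$

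and from $uq\le u/(2+\mu(u-\mu))\le\mu$ for $u\ge\mu$.

Define

$$H\triangleq I+JB^TB,\qquad \Gamma\triangleq BH^{-1}B^T=\Sigma_r(I+J\Sigma_r)^{-1},\qquad \gamma_p\triangleq\Gamma_{pp}<1.$$

Thus $\gamma_p$ would be the posterior variance at node $p$ if all sensors were known to work. Since $\Sigma-\Sigma_r$ has rank $K$, Weyl's inequality shows that the $k$th largest eigenvalue of $\Sigma_r$ is at least $\Delta_{K+k}$. So, for every basis,

$$\sum_p\gamma_p\ \ge\ \tau_K\triangleq\sum_{p>K}\frac{\Delta_p}{1+J\Delta_p}. \tag{3}$$

In Theorems 1 and 2, the state, basis and particle are arbitrary and fixed, and only the sensors are random. In Theorems 3 and 4, $X$ is drawn from the STP and the particle is $Ax=A\xi$. For an *STP particle*, $\xi$ is an independent draw from the STP, as in [1]. For an *on-target particle*, $\xi=X$. The latter has the same joint law with $Y$ as an exact posterior draw of $AX$, so it represents the particles that should carry the weight.

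Let $K^*$ be the least $K$ for which some basis makes $p^{**}$ unimodal with probability at least $1/2$, for an on-target particle.

### 2.2. A Bound on the Probability of Unimodality

A local minimizer cannot have a residual where the loss is too concave, a fact exploited in [11]. We may therefore alter $\rho$ in such a zone, and shift it by a constant on one side, without creating new minimizers. If $L$ has only one minimizer, it must win under all these alterations. We will show that data with this much slack are rare. This is the reverse of an isolation argument such as [12], which shows that near-ties are rare.

**Definition 1 (Margin).** *The loss $\rho$ has margin $h>0$ at level $\gamma>0$ if there are $0<z_0<z_1\le2\mu$ and a function $\tilde\rho$ such that*

1. *$\tilde\rho=\rho-h$ on $(-\infty,z_0]$, and $\tilde\rho=\rho$ on $[z_1,\infty)$;*
2. *$\tilde\rho$ is $\mu$-Lipschitz and $\tilde\rho(u)-u^2/2$ is concave;*
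3. *for every $u\in[z_0,z_1]$,*
$$\limsup_{t\to0}\frac{\tilde\rho(u+t)+\tilde\rho(u-t)-2\tilde\rho(u)}{t^2}<1-\frac1\gamma.$$

A margin at one level is a margin at all higher levels. Conditions 1 and 2 give $h\le\mu(z_1-z_0)\le2\mu^2$. Say that $x$ is *out of range* at node $p$ if $|x_p|>a-3\mu$.

**Theorem 1 (Any basis).** *For each $p$, let $h_p$ be zero or a margin at level $\gamma_p$. Let $\mathcal U_n$ be the event that $p^{**}$ is unimodal and its mode is out of range at no more than $n$ nodes. Then*

$$\Pr(\mathcal U_n)\le4^{Jn}\exp\Big(-\frac{\alpha J}{6a\mu}\sum_ph_p\Big).$$

**Proof.** Let $F$ be the set of failed sensors with $h_i>0$. Condition on $F$ and on all other readings. Then $y=(Y_i)_{i\in F}$ is uniform on $(-a,a)^F$. Write $L_y$ for (1), and let $U$ be the set of $y$ for which $L_y$ has one local minimizer. The quantities $z_0,z_1$ below are those of the sensor concerned.

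*Step 1: the minimizer survives all alterations.* Fix $y\in U$, with minimizer $v^*$. For $\sigma\in\{-1,0,1\}^F$, form $L_y^\sigma$ by replacing $\rho(r_i)$ with $\tilde\rho_i(\sigma_ir_i)$ wherever $\sigma_i\neq0$. This function is continuous and coercive, so it has a global minimizer $v$.

Suppose $\sigma_ir_i(v)\in[z_0,z_1]$ for some $i$. The direction $e=H^{-1}b_i/\gamma_i$ satisfies $b_i\cdot e=1$ and $e^THe=1/\gamma_i$. Along $e$, the symmetric second difference quotients of the prior term and of all other sensor terms sum to at most

$$|e|^2+\sum_{j\ne i}(b_j\cdot e)^2=\frac1{\gamma_i}-1.$$

By condition 3, the total second difference is negative for small steps. This contradicts minimality.

Hence no such $i$ exists, and $L_y^\sigma-L_y$ is constant near $v$. So $v$ is a local minimizer of $L_y$, and $v=v^*$. Thus $v^*$ minimizes every $L_y^\sigma$. Also, $|r_i(v^*)|\notin[z_0,z_1]$ for all $i\in F$. Define the label $s_i(y)$ to be the sign of $r_i(v^*)$ if $|r_i(v^*)|>z_1$, and $0$ if $|r_i(v^*)|<z_0$.

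*Step 2: an injection.* Put $\delta_i=h_i/(3\mu)<\mu$. Move each rejected reading toward the mode by setting

$$T(y)_i=y_i-\delta_is_i(y),\qquad y\in U.$$

Suppose $T(y)=T(y')$, where $y,y'$ have labels $s,s'$ and minimizers $v,v'$. Then $y_i-y_i'=\delta_i(s_i-s_i')$. So the readings differ only on $D=\{i:s_i\ne s_i'\}$.

Take $\sigma=s$ on $D$ and $\sigma=0$ elsewhere. By condition 1 and Step 1,

$$L_y(v)=L_y^\sigma(v)\le L_y^\sigma(v').$$

Let $r_i'$ be the residual of $y'$ at $v'$. If $i\in D$ and $s_i\ne0$, then $s_ir_i'<z_0$, so $\tilde\rho_i(s_ir_i')=\rho(r_i')-h_i$. Since $\rho$ and $\tilde\rho_i$ are $\mu$-Lipschitz, we get

$$L_y(v)\le L_{y'}(v')+\sum_{i\in D}h_i\Big(\tfrac13|s_i-s_i'|-|s_i|\Big).$$

Add the same inequality with $y$ and $y'$ exchanged. On $D$ we have $|s_i|+|s_i'|=|s_i-s_i'|$, so

$$0\le-\tfrac13\sum_{i\in D}h_i|s_i-s_i'|.$$

Therefore $D$ is empty and $y=y'$. As $T$ is injective and is a translation on each label class, it preserves volume. (The classes are Borel: the data with two local minimizers form a $\sigma$-compact set, and the minimizer is continuous on $U$.)

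*Step 3: the image is small.* We always have $|T(y)_i|<a+\delta_i$. If the mode $x^*$ is in range at sensor $i$, then $|T(y)_i|<a-\delta_i$. Indeed, $s_i=0$ gives $|y_i|<a-\mu$. If $s_i=1$, then $-a+3\mu\le x_i^*<y_i<a$. The case $s_i=-1$ is symmetric.

Let $\omega_i(t)$ equal $1$ for $|t|<a-\delta_i$, equal $1/4$ for $a-\delta_i\le|t|<a+\delta_i$, and vanish elsewhere. Its integral is $2a-\delta_i$. On the image of $\mathcal U_n$ we have $\prod_i\omega_i\ge4^{-Jn}$. So the conditional probability of $\mathcal U_n$ is at most

$$4^{Jn}\prod_{i\in F}\Big(1-\frac{\delta_i}{2a}\Big).$$

Averaging over failures gives $4^{Jn}\prod_i(1-\alpha\delta_i/2a)$, with the product over all sensors. Now use $1-t\le e^{-t}$. ∎

**Corollary 1.** *The following hold for every basis of dimension $K$.*

*(a) For the gated loss,*
$$\Pr(\mathcal U_n)\le4^{Jn}\exp\Big(-\frac{\alpha J\mu}{24a}\,\tau_K\Big).$$

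*(b) For the mixture loss and $\epsilon\in(0,1)$, there are $h_\epsilon,\Lambda_\epsilon>0$, depending only on $\epsilon$, such that $\Lambda\ge\Lambda_\epsilon$ implies*
$$\Pr(\mathcal U_n)\le4^{Jn}\exp\Big(-\frac{\alpha Jh_\epsilon}{6a\mu}\Big[\tau_K-\frac{(2+\epsilon)M}{\Lambda}\Big]\Big).$$

**Proof.** (a) We round the corner with a concave parabola, as in [5]. For $0<\gamma<1$, let $z_0=\mu$ and $z_1=\mu(1+\gamma/2)$. On $[z_0,z_1]$ set $\tilde\rho'(u)=\mu-2(u-\mu)/\gamma$. The rise over this interval is $h=\mu^2\gamma/4$, and condition 1 defines $\tilde\rho$ elsewhere.

On $(0,\infty)$ this function is $C^1$, with successive second derivatives $1$, $-2/\gamma$ and $0$. Condition 2 follows. The limit in condition 3 is at most $1/2-1/\gamma$. So we may take $h_p=\mu^2\gamma_p/4$ and apply (3).

(b) Put $u=\mu+t/\mu$. By (2), as $\Lambda\to\infty$, uniformly for $0\le t\le1$,

$$\frac{\rho'(u)}{\mu}\to\frac1{1+e^t},\qquad \frac{\rho''(u)}{\Lambda}\to-\frac1{2\cosh^2(t/2)}.$$

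Hence there are $t_0,\theta\in(0,1)$, depending only on $\epsilon$, such that for large $\Lambda$ and $0\le t\le t_0$,

$$0\le\rho'\le\tfrac34\mu,\qquad \rho''\le-\Lambda\Big(\frac1{2+\epsilon}+\theta\Big).$$

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[t_0,\infty)$. Choose $h_\epsilon$ with $h_\epsilon\|\chi'\|_\infty\le1/4$ and $2h_\epsilon\|\chi''\|_\infty\le\theta$. Then $\tilde\rho(u)=\rho(u)-h_\epsilon\chi(\mu(u-\mu))$ gives margin $h_\epsilon$ at level $(2+\epsilon)/\Lambda$. By (3) and $\gamma_p<1$, at least $\tau_K-(2+\epsilon)M/\Lambda$ nodes reach this level. ∎

**Remark 1.** These bounds apply to the event of unimodality itself. They therefore limit every sufficient condition for it, including any improvement of [1, Theorem 1].

## 3. GATED OL: A TRACE CRITERION

### 3.1. A Small Trace Suffices

To obtain a converse, we trap all local minimizers in a ball. A sensor that cannot cross its gate inside the ball contributes a convex term, which lets us shrink the ball. A supermartingale shows that this process rarely stalls. It resembles the martingale proof of Daniels' inequality for empirical distributions [13].

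**Theorem 2 (Trace bound).** *For the gated loss and any state, basis and particle,*

$$\Pr(p^{**}\text{ is not unimodal})\le2J\mu\,\mathrm{trace}(\Sigma_r).$$

**Proof.** Discard sensors with $b_i=0$. The readings are independent, and the law $P_i$ of $Y_i$ has density at most $1/2$.

At stage $k$ we keep a set $O_k$ of open sensors, each with a window $W_i^k$ containing $Y_i$. Every closed sensor has a surrogate loss, either $u^2/2$ or the constant $\mu^2/2$. Initially all sensors are open and $W_i^0=\mathbb R$.

Let $Q_k(v)$ be $|v|^2/2$ plus the surrogate terms of the closed sensors, and let $c_k$ minimize $Q_k$. Define

$$R_k=\mu\sum_{i\in O_k}|b_i|,\qquad W_i^{k+1}=\Big\{y\in W_i^k:\ \big|\,|y-w_i-b_i\cdot c_k|-\mu\,\big|\le|b_i|R_k\Big\}.$$

Close sensor $i\in O_k$ if $Y_i\notin W_i^{k+1}$. In that case $|r_i(v)|$ stays strictly on one side of $\mu$ throughout the ball $|v-c_k|\le R_k$. Assign the surrogate for that side.

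We claim that every local minimizer $v$ of $L$ lies in all these balls. Suppose it lies in those before stage $k$. Then, near $v$, $L$ equals $Q_k$ plus an $R_k$-Lipschitz function. Hence $|\nabla Q_k(v)|\le R_k$. Since $Q_k$ is $1$-strongly convex, $|v-c_k|\le R_k$, which proves the claim. In particular, $p^{**}$ is unimodal if some $O_k$ is empty.

Let $\mathcal F_k$ record $O_0,\dots,O_k$ and the readings closed by stage $k$. The windows $W_i^{k+1}$ are $\mathcal F_k$-measurable. Each stage only tests whether an open reading lies in its new window, and reveals it otherwise. By induction, given $\mathcal F_k$, the open readings are independent with laws $P_i(\cdot\mid W_i^k)$. It follows that

$$Z_k=\sum_{i\in O_k}\frac{|b_i|^2}{P_i(W_i^k)}$$

is a nonnegative supermartingale, with $Z_0=J\,\mathrm{trace}(\Sigma_r)$.

The window $W_i^{k+1}$ has length at most $4|b_i|R_k$, so its probability is at most $2|b_i|R_k$. Thus $Z_{k+1}\ge R_{k+1}/(2\mu R_k)$ whenever $R_k>0$.

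If the decreasing sets $O_k$ never become empty, then $R_{k+1}=R_k>0$ for some $k$, and so $\sup_kZ_k\ge1/(2\mu)$. By the maximal inequality for nonnegative supermartingales, this has probability at most $2\mu Z_0$. ∎

### 3.2. The Least Dimension for Smooth Fields

We now take a field in which a few directions carry almost all the variance. This is the situation for which PF-EIS and PF-MT were designed.

**Theorem 3 (Smooth fields).** *Use the gated loss. Let $m=0$ and $\Delta_p=Mp^{-\beta}$ with $\beta>2$. Suppose that the orthonormal eigenvectors of $\Sigma$ have entries bounded in magnitude by $\sqrt{2/M}$, as the real Fourier basis does. Fix $\alpha,J,\mu$ and*

$$a\ge3\mu+1+8\sqrt2\sum_{p\ge1}p^{-\beta/2}.$$

*Then there are constants $c,C>0$ such that, for all large $M$,*

$$cM^{1/(\beta-1)}\le K^*\le CM^{1/(\beta-1)}.$$

*The dominant eigenvectors achieve the upper bound.*

**Proof.** For fixed $\eta>0$ and $K=\lfloor\eta M^{1/(\beta-1)}\rfloor$, we have $K=o(M)$ and $\Delta_{K+1}\to0$. Therefore

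$$\lim_{M\to\infty}\tau_K=\lim_{M\to\infty}\sum_{p>K}\Delta_p=\frac{\eta^{1-\beta}}{\beta-1}. \tag{4}$$

For the dominant eigenvectors, $\mathrm{trace}(\Sigma_r)=\sum_{p>K}\Delta_p$. Theorem 2 with a large $\eta$ gives the upper bound.

For the lower bound, we show that $L$ has a local minimizer that is in range at every node, with probability at least $7/8-o(1)$. All estimates below are uniform over bases.

Since $\Sigma_r\preceq\Sigma$, we have $\Gamma\preceq\Sigma(I+J\Sigma)^{-1}$. Hence $\mathrm{trace}(\Gamma)\le\tau_0=O(M^{1/\beta})$ and $\gamma_p\le2\tau_0/M$. Put $R^2=M/(8\tau_0)$. Because $\beta>2$, we have $\tau_0=o(R^2)$.

The particle is on target, so $X=w+Bv_0$ with $v_0\sim\mathcal N(0,I)$. Define

$$e(v)=B(v-v_0),\qquad \Phi(v)=|v|^2+J|e(v)|^2,\qquad \bar v=(I-H^{-1})v_0.$$

Completing the square gives

$$\Phi(v)=\Phi(\bar v)+(v-\bar v)^TH(v-\bar v),\qquad \mathbb E\,\Phi(\bar v)=J\,\mathrm{trace}(\Gamma)=o(R^2).$$

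Let $\mathcal E$ be the ellipsoid $(v-\bar v)^TH(v-\bar v)\le R^2$. On it, $|e_p(v)-e_p(\bar v)|\le R\sqrt{\gamma_p}\le1/2$. Each $e_p(\bar v)$ is centered Gaussian with variance $b_p^TH^{-2}b_p\le\gamma_p$. By a union bound, with probability $1-o(1)$ we have $\|e(v)\|_\infty\le1$ throughout $\mathcal E$.

Expanding $X$ in eigenvectors gives $\mathbb E\|X\|_\infty\le\sqrt2\sum_pp^{-\beta/2}$. So $\|X\|_\infty\le a-3\mu-1$ with probability at least $7/8$. Condition on an $X$ satisfying both bounds. Then $w+Bv$ is in range at every node for all $v\in\mathcal E$.

The mean loss of a failed sensor is constant for $|x_p|\le a-\mu$. That of a working sensor is $G(e_p)$, where $G(t)=\mathbb E\rho(N+t)$ and $N\sim\mathcal N(0,1)$ has density $\varphi$. The function $G$ is even, $G''\le1$, and

$$G'(t)=2e^{-t^2/2}\int_0^\mu u\sinh(ut)\varphi(u)\,du\ge c_1t\qquad(0\le t\le1)$$

for some $c_1>0$. Hence the mean $\bar L$ of $L$ over the sensors satisfies, for some $c_2>0$,

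$$c_2\Phi\le\bar L-\text{const}\le\Phi/2\quad\text{on }\mathcal E. \tag{5}$$

We use symmetrization and the contraction principle [14, Lemma 6.3 and Theorem 4.12]. For independent random $\mu$-Lipschitz functions $f_i$ with $f_i(0)=0$, and independent random signs $\varepsilon_i$, they give

$$\mathbb E\sup_u\Big|\sum_i\big(f_i(b_i\cdot u)-\mathbb Ef_i(b_i\cdot u)\big)\Big|\le4\mu\,\mathbb E\sup_u\Big|\sum_i\varepsilon_ib_i\cdot u\Big|.$$

Taking $u=v-\bar v$ and applying Cauchy–Schwarz,

$$\mathbb E\sup_{v\in\mathcal E}\big|(L-\bar L)(v)-(L-\bar L)(\bar v)\big|\le4\mu R\sqrt{J\tau_0}=o(R^2). \tag{6}$$

On the boundary of $\mathcal E$ we have $\Phi\ge R^2$. By (5), (6) and Markov's inequality, $L$ exceeds $L(\bar v)$ on the whole boundary, except on an event of probability $o(1)$. It then has a local minimizer inside $\mathcal E$, as required.

If $p^{**}$ is unimodal, this minimizer is its mode. Corollary 1(a) with $n=0$ now yields

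$$\Pr(p^{**}\text{ is unimodal})\le\exp\Big(-\frac{\alpha J\mu}{24a}\tau_K\Big)+\frac18+o(1).$$

Since $\tau_K$ decreases in $K$, (4) shows that for small $\eta$ and large $M$ this is below $1/2$ for all $K\le\eta M^{1/(\beta-1)}$. ∎

## 4. MIXTURE OL: A FIXED FRACTION OF ALL DIMENSIONS

The mixture loss has bounded negative curvature, about $\Lambda/2$. A basis can therefore tolerate a large trace by spreading it evenly over the nodes. The next result shows that a random basis does this nearly as well as any basis can.

**Theorem 4 (White fields).** *Use the mixture loss, with $m=0$ and $\Sigma=\Delta I$. Fix $\alpha,J,\Delta_0$ and $\epsilon\in(0,1)$. There is an $a_0$ such that the following hold as $M\to\infty$, for every fixed $a\ge a_0$ and $0<\Delta\le\Delta_0$, and for both STP and on-target particles.*

1. *If $\dfrac{M-K}{M}\ge\dfrac{(2+\epsilon)(1+J\Delta)}{\Delta\Lambda}$, the probability of unimodality tends to $0$, uniformly over bases.*

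2. *If $\dfrac{M-K}{M}\le\dfrac{2-\epsilon}{J\Delta\Lambda}$ and $\ker A$ is uniformly random, the probability of unimodality tends to $1$.*

**Proof.** Constants $c,C$ depend only on $\alpha,J,\Delta_0,\epsilon$. "W.h.p." refers to $M\to\infty$, and $o_\Lambda(1)$ to $\Lambda\to\infty$. Note that $\Lambda=\log a+O(1)$. Let $P$ be the orthogonal projector onto $V=\ker A$. Then $\Sigma_r=\Delta P$ and $w=(I-P)\xi$.

*Part 1.* A stationary point satisfies $x-w=\Delta P\psi$, where $\psi_p$ is the sum of $\rho'(r_i)$ over the sensors at node $p$. We have $|\psi_p|\le J\mu$, and w.h.p. $|\xi|^2\le2\Delta M$. So $|x|\le C\mu\sqrt M$. For $a\ge6\mu$, the mode is therefore out of range at no more than $C\mu^2M/a^2$ nodes.

Also $\tau_K=d\Delta/(1+J\Delta)\ge(2+\epsilon)M/\Lambda$. Condition on $X$ and on such a $\xi$. Corollary 1(b), applied with $\epsilon/2$, bounds the probability of unimodality by

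$$\exp\Big(M\Big[\frac{C\mu^2}{a^2}-\frac{c}{a\mu\Lambda}\Big]\Big).$$

The bracket is negative for large $a$.

*Part 2.* We place all stationary points in a ball, and then show that $L$ is strictly convex on it. Write $x=\xi+u$ with $u\in V$, and $y_i=Y_i-\xi_i$. Up to a constant,

$$L(u)=\frac{|\xi+u|^2}{2\Delta}+\sum_i\rho(y_i-u_i).$$

The data $(\xi,y)$ are i.i.d. across nodes and independent of $V$. By (2), $\rho'(t)$ has the sign of $t$ and $|\rho'(t)|\le\min\{|t|,\mu\}$. Put $z=t^2/2-\Lambda$, so that $t^2=2\Lambda+2z$, $q\le e^{-z}$ and $1-q\le e^{z}$. For large $\Lambda$, (2) then gives

$$\rho''(t)\ge\begin{cases}0,&|t|\le\mu/2,\\ -o_\Lambda(1),&|t|\ge2\mu,\\ -(\Lambda/2+1),&\text{all }t.\end{cases} \tag{7}$$

Let $\theta=(2-\epsilon)/(J\Delta\Lambda)$. Then $\theta\ge d/M$ and $\theta\ge c/\Lambda$. Concentration on the sphere [15, Theorem 5.1.4] gives, for any fixed unit vector $e$ and $t>0$,

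$$\Pr\big(|Pe|>\sqrt\theta+t\big)\le2e^{-cMt^2}. \tag{8}$$

*Step 1: regular sensors.* Put $\eta=\min\{1/4,1/(8J\Delta_0)\}$. Call sensor $i$ regular if $|y_i|\le\eta\mu$ or $|y_i|\ge\mu/\eta$. For such a sensor and all real $t$,

$$t\,[\rho'(y_i-t)-\rho'(y_i)]\le4\eta t^2. \tag{9}$$

Suppose first that $|y_i|\le\eta\mu$. If $|t|\le\mu/4$, the left side is nonpositive by (7). Otherwise $t\rho'(y_i-t)\le0$, and the left side is at most $\eta\mu|t|\le4\eta t^2$.

Suppose next that $|y_i|\ge\mu/\eta$. If $|t|\le\mu/(2\eta)$, then (7) bounds the left side by $o_\Lambda(1)t^2$. Otherwise it is at most $2\mu|t|\le4\eta t^2$. This proves (9).

For a working sensor, $y_i$ is centered Gaussian with variance at most $1+2\Delta_0$. For a failed one, its density is at most $1/2a$. So a node has an irregular sensor with probability at most $Ce^{-c\Lambda}$. W.h.p. there are at most $M/\Lambda^3$ such nodes.

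*Step 2: locating the stationary points.* Let $\psi_p(u)$ be the sum of $\rho'(y_i-u_p)$ over the sensors at $p$, and put $g=\psi(0)-\xi/\Delta$. For a working sensor, $\mathbb E\rho'(y_i)^2\le1+2\Delta_0$. For a failed one it is at most $(\mu/2a)\int|\rho'|\le\mu(\Lambda+1)/a$. Hence $|g|^2\le CM/\Delta$ w.h.p. By (8), w.h.p.,

$$\Delta^2|Pg|^2\le4\Delta^2\theta|g|^2\le CM/\Lambda.$$

Take the inner product of the stationarity equation with $u$. Use (9) for regular sensors and $|\rho'|\le\mu$ for the others:

$$\frac{|u|^2}{\Delta}=u\cdot g+u\cdot(\psi(u)-\psi(0))\le|u||Pg|+4\eta J|u|^2+2J\mu\sqrt{M/\Lambda^3}\,|u|.$$

Since $4\eta J\le1/(2\Delta)$, every stationary point lies in the ball $|u|^2\le CM/\Lambda$.

*Step 3: convexity on the ball.* For $u$ in this ball, let $S(u)$ contain the nodes that have an irregular sensor or satisfy $|u_p|>\mu/4$. Then $|S(u)|\le k\triangleq\lceil CM/\Lambda^2\rceil$. By (7), every unit vector $e\in V$ satisfies

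$$e^T\nabla^2L(u)\,e\ge\frac1\Delta-o_\Lambda(1)-J\Big(\frac\Lambda2+1\Big)|e_{S(u)}|^2, \tag{10}$$

where $e_S$ is the restriction of $e$ to $S$.

We bound the last factor by the usual net argument [16]. Choose $\nu\in(0,1)$ with $((1+\nu)/(1-\nu))^2\le1+\epsilon/4$. For each set $S$ of $k$ nodes, take a $\nu$-net of the unit sphere of $\mathbb R^S$. Altogether these nets need at most

$$\binom Mk(3/\nu)^k\le\exp(CM\log\Lambda/\Lambda^2)$$

points. By (8), each point $f$ violates $|Pf|\le(1+\nu)\sqrt\theta$ with probability at most $2e^{-cM/\Lambda}$. So for large $\Lambda$, w.h.p. none does.

Then $P$ has norm at most $\sqrt\theta(1+\nu)/(1-\nu)$ on every such $\mathbb R^S$. Taking adjoints, $|e_S|^2\le(1+\epsilon/4)\theta$ for all unit $e\in V$ and all $|S|\le k$. The right side of (10) is thus at least

$$\frac1\Delta\Big[1-o_\Lambda(1)-\Big(1+\frac2\Lambda\Big)\Big(1+\frac\epsilon4\Big)\Big(1-\frac\epsilon2\Big)\Big],$$

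which is positive for large $\Lambda$. So $L$ is strictly convex on a ball containing all its stationary points. Being coercive, it has exactly one local minimizer. ∎

## 5. EXAMPLES AND DISCUSSION

**Example 1 (A very smooth field).** Take $\beta=4$ in Theorem 3. A bounded number of eigenvectors holds 99% of the variance, and the largest residual eigenvalue tends to zero once $K\gg M^{1/4}$. Yet $K^*$ has order $M^{1/3}$. For the gated OL, neither a fixed bandwidth nor an $M$-independent bound on the largest residual variance can ensure Assumption 1.

**Example 2 (A sharp fraction).** Take $J=1$ and $\Delta=\lambda/\Lambda$ in Theorem 4, with $\lambda>0$ fixed. Since $a_0$ does not depend on $\Delta$, the two thresholds meet. As $M\to\infty$ and then $a\to\infty$, the upper and lower limits of $K^*/M$ both tend to

$$\Big(1-\frac2\lambda\Big)_+.$$

At $\lambda=4$, for instance, half of all dimensions must be sampled, and a random half suffices, up to lower order terms.

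**Example 3 (Sampling nodes).** In the model of Theorem 4, suppose that $A$ selects $K$ nodes and that $J\Delta(\Lambda-1)>2$. Then $L$ splits into independent terms, one for each residual node. If all readings at such a node equal $\mu+J\Delta\mu/2$, its term is stationary at $x=J\Delta\mu/2$. By (2), the second derivative there is $1/\Delta-J(\Lambda-1)/2<0$.

This local maximum persists for nearby readings. So each residual node is multimodal with some probability $c>0$ that does not depend on $M$, and $p^{**}$ is unimodal with probability at most $(1-c)^{M-K}$. Node sampling thus needs $K=M-O(1)$. A random basis with the same residual eigenvalues saves a number of dimensions proportional to $M$.

Several issues remain open. We do not cover nonlinear splits of the state, or bases that depend on the current observation. The extra modes we find may be shallow, and we have not bounded their effect on tracking error. For the mixture OL, Corollary 1(b) says nothing when $\tau_0\le2M/\Lambda$, so the least $K$ for rapidly decaying spectra is not determined here. Finally, the two thresholds in Theorem 4 differ by a factor of about $J(1+J\Delta)$, so the constant is settled only for one sensor per node and small $\Delta$.
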